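# How flat is a replicated minimum? Signs of the copies and lattice points in a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a hidden unit of a smooth network with zero training error is replicated, every division of its outgoing weight among the copies gives a global minimum. These minima realize the same function and have Hessians of the same rank. We show that their flatness, measured by the volume of the low-error region, depends strongly on the signs of the shares. For finely divided weights, the cost of each surplus unit is the value of a lattice point problem determined by the number of copies of the minority sign. In particular, a single negative copy lowers the cost of every other copy. We also give exact exponents in two cases, and relate the results to PAC-Bayes bounds.

## 1 Introduction

A wide neural network can realize the function of a narrower one in many ways. Fukumizu, Yamaguchi, Mototake and Tanaka [6] study the training error around such realizations, and connect its flatness to generalization through PAC-Bayes bounds. One of their embeddings, *unit replication*, replaces a hidden unit of outgoing weight $\zeta$ by $k$ copies of outgoing weights $\lambda_1\zeta,\dots,\lambda_k\zeta$, where $\sum_j\lambda_j=1$. At nonzero error, the signs of the $\lambda_j$ can decide whether the embedded point $\theta_\lambda$ is a minimum or a saddle [4, 5, 6].

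At zero error that distinction disappears. All the $\theta_\lambda$ lie on one affine set of global minima [6, 14], along which the Hessian has constant rank. This paper asks whether they are *equally flat*. We measure flatness by the exponent $\kappa$ for which the nearby parameters of error at most $\varepsilon^2$ have volume $\varepsilon^{\kappa+o(1)}$. This exponent also gives the least KL term of a PAC-Bayes posterior near $\theta_\lambda$.

The number $\kappa/2$ is the local learning coefficient of singular learning theory [10, 16]. For redundant three-layer networks, the learning coefficient is known for one input [1], and there are upper bounds of order $k^{D/(D+1)}$ for $D$ inputs [9, 15]. These bounds are obtained where the surplus outgoing weights vanish, so that nearby weights take both signs freely. They do not apply to $\theta_\lambda$. Volumes near units split with nonnegative shares are discussed in [12]. To our knowledge, the dependence on the signs has not been studied.

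Our results are as follows.

- With $m$ weights of the minority sign, $\kappa\ge\frac12\sigma_D(m)k-O(1)$, where $\sigma_D(m)$ is defined by counting lattice points in a simplex. The bound is sharp up to an additive constant whenever the other weights are small.
- With $q\le D$ negative copies and small positive weights, we find $\kappa$ in closed form for every output dimension. Each positive copy costs exactly $D/2-q/4$.
- For $D=1$, we find $\kappa$ for every width and almost every $\lambda$.

The required sample size depends on $m$ but not on $k$, so the results cover arbitrarily overparameterized networks. Proofs are collected in the Supplements.

## 2 Unit replication and the flatness exponent

### 2.1 Replication of a zero-error network

We consider three-layer networks with the square error,
$$f(x;\theta)=\sum_j v_j\varphi(x;w_j),\qquad L(\theta)=\frac12\sum_{\nu=1}^n\|f(x_\nu;\theta)-y_\nu\|^2 .$$
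Here $v_j\in\mathbb R^M$, $w_j\in\mathbb R^D$ (including a bias, if any), and $\varphi$ is real analytic in $w$.

Suppose that a network $(\zeta_i,u_i)_{i\le H_0}$ has zero error. We replicate its last unit $(\zeta,u)$ and index the copies by $j=1,\dots,k$. The parameters of the other units form a vector $\omega$ of dimension $d=(H_0-1)(M+D)$, with original value $\omega_*$. For $\sum_j\lambda_j=1$ and $\lambda_j\ne0$, the point $\theta_\lambda$ is given by
$$\omega=\omega_*,\qquad w_j=u,\qquad v_j=\lambda_j\zeta\quad(1\le j\le k).$$

It is convenient to count the original unit as an extra copy of weight $\lambda_0=-1$, so that $\lambda_0+\dots+\lambda_k=0$. The indices in $\{0,\dots,k\}$ with the less frequent sign (negative in a tie) form the **minority**, and the others form the **majority**. If $q$ of the actual copies are negative, the minority has
$$m=\min\{q+1,\;k-q\}$$
members. We call $\lambda$ **$\delta$-fine** if $|\lambda_j|\le\delta|\lambda_l|$ for every majority index $j$ and minority index $l$. For example, fixing the negative weights and dividing the positive weight equally gives a $\delta$-fine $\lambda$ for all large $k$.

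We assume throughout that the data distinguish the first $2m$ derivatives of the replicated unit.

**(A)** All $\zeta_i$ are nonzero. The vectors $(\partial_w^\alpha\varphi(x_\nu;u_i))_{\nu\le n}$, with $|\alpha|\le1$ for $i<H_0$ and $|\alpha|\le2m$ for $i=H_0$, are linearly independent.

**Proposition 1.** *Let $\varphi=\tanh(w^T\tilde x)$ with $\tilde x=x$ or $\tilde x=(x,-1)$. Fix a network with $\zeta_i\neq 0$, nonconstant $u_i^T\tilde x$, and $u_i\ne\pm u_j$ for $i\ne j$, and let it generate the labels. If $n\ge(H_0-1)(D+1)+\binom{D+2m}{D}$, then (A) holds for almost all inputs.*

### 2.2 The flatness exponent

For a ball $B$ centered at $\theta_\lambda$, let $V(\varepsilon)=\operatorname{vol}\{\theta\in B:L(\theta)\le\varepsilon^2\}$. By resolution of singularities [16], the limit
$$\kappa(\lambda)=\lim_{\varepsilon\to0}\frac{\log V(\varepsilon)}{\log\varepsilon}$$
exists and is the same for all sufficiently small $B$. A smaller $\kappa$ means a flatter minimum. For a quadratic error, $\kappa$ is the rank of the Hessian.

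**Proposition 2.** *For any prior $P$ with a continuous positive density,*
$$\inf\{KL(Q\|P):Q(B)=1,\ E_Q[L]\le\varepsilon^2\}=(\kappa(\lambda)+o(1))\log(1/\varepsilon).$$

## 3 Flatness of replicated minima

### 3.1 Reduction to moments

Put $z_j=w_j-u$ for $j\geq1$, and $z_0=0$, $v_0=-\zeta$. Define
$$\mu_\alpha=\sum_{j=0}^kv_jz_j^\alpha,\qquad K=\sum_{|\alpha|\le2m}\|\mu_\alpha\|^2 .$$
The norm of a polynomial is the Euclidean norm of its coefficients. The symbol $\asymp$ means that the ratio is bounded above and below by positive constants.

**Lemma 3.** *Near $\theta_\lambda$, we have $L\asymp\|\omega-\omega_*\|^2+K$. Moreover, if a polynomial $\Pi\ge0$ of degree at most $2m$ vanishes at the minority positions $z_l$, then*
$$\sum_{j=0}^k\Pi(z_j)\le C\|\Pi\|K^{1/2}.\tag{1}$$

The signs enter through Eq. (1). The majority copies cannot cancel one another, so each must stay close to the zero set of every polynomial of degree at most $m$ that vanishes on the minority.

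### 3.2 The cost of a surplus unit

For $t\in(0,\infty)^D$, let $|t|=\sum_it_i$ and $\Gamma_c(t)=\{\alpha\in\mathbb Z_{\ge0}^D:t\cdot\alpha<c\}$. Define
$$\sigma_D(m)=\min\{|t|:\ \#\Gamma_1(t)\le m\}.\tag{2}$$
The minimum exists, because the constraint is closed and forces $t_i\ge1/m$.

**Proposition 4.**

*(a) $\sigma_1(m)=1/m$.*

*(b) $\sigma_D(m)=D-(m-1)/2$ for $m\le D+1$.*

*(c) $\sigma_D(m)\ge D(D!\,m)^{-1/D}$, and the ratio of the two sides tends to $1$ as $m\to\infty$.*

The following is our main theorem.

**Theorem 5.** *(i) For every $\lambda$,*
$$\kappa(\lambda)\ge d+\tfrac12\sigma_D(m)(k-m).$$

*(ii) There is $\delta=\delta(D,m)>0$ such that, for every $\delta$-fine $\lambda$,*
$$\kappa(\lambda)\le d+\tfrac12\sigma_D(m)k+2^DMm .$$

*(iii) For any sign pattern whose majority has at least $2^{D+1}m$ members, the bound in (ii) holds on a nonempty open set of $\lambda$ with that pattern.*

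Thus a surplus unit costs $\sigma_D(m)/2$, independently of $M$. For (i), we bound the volume of the region allowed by Eq. (1), uniformly over the minority positions. For (ii) and (iii), we place the minority on a shrunken copy of the lattice set $\Gamma_1(t)$ itself. The majority can then spread over a box of sides $\varepsilon^{t_i/2}$.

The theorem also covers growing $m$. Fix $D$ and $M$, and let $m\to\infty$ with $m=o(k^{D/(D+1)})$. Then the least exponent for a given sign pattern is
$$d+(1+o(1))\,\frac D2\,\frac{k}{(D!\,m)^{1/D}} .$$
Likewise, to reach the order $k^{D/(D+1)}$ of [9, 15] by replication, a minority of order $k^{D/(D+1)}$ is necessary by (i), and sufficient by (iii).

## 4 Exact exponents

### 4.1 At most $D$ negative copies

**Theorem 6.** *There is $\delta=\delta(D,M)>0$ such that, for every $\delta$-fine $\lambda$ with $q\le D$ negative copies,*
$$\kappa(\lambda)=d+\Bigl(\frac D2-\frac q4\Bigr)(k-q)+\frac{qD}4+MA_q,$$
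*where*
$$A_q=1+\frac{3q}4+\frac12\Bigl[\binom{q+1}2+D-q\Bigr]+\frac14\Bigl[\binom{q+2}3+q(D-q)\Bigr].$$
*Moreover, $V(\varepsilon)\asymp\varepsilon^{\kappa(\lambda)}$, with no logarithmic factor.*

For $M=1$ and $E=k-1$ surplus units, the formula reads
$$\kappa=H_0(D+1)+E\Bigl(\frac D2-\frac q4\Bigr)+\frac12\binom{q+1}2+\frac14\binom{q+2}3 .$$
Each negative copy opens one direction in which all the positive copies can move by $\varepsilon^{1/4}$ instead of $\varepsilon^{1/2}$.

### 4.2 One-dimensional incoming weights

For $D=1$, no fineness is needed. Call $\lambda$ *generic* if no nonempty proper sublist of $(\lambda_0,\dots,\lambda_k)$ sums to zero. Every ordering of the list then has $k$ nonzero proper partial sums. Let $s(\lambda)$ be the largest number of sign changes of these sums over all orderings.

**Theorem 7.** *If $D=1$ and $\lambda$ is generic, then*
$$\kappa(\lambda)=d+\min_{j\in\{1,\dots,s(\lambda)+1\}}\Bigl\{\frac kj+\frac{M(j+1)}2\Bigr\}.$$

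Without the restriction on $j$, the minimum is the expression obtained in [1, 9] for copies with zero outgoing weights.

Theorem 7 also shows that Theorem 5(ii) needs a condition on the weights. Take $q$ weights equal to $-1$, one equal to $q+\frac12$, and the rest positive with sum $\frac12$. Then $s(\lambda)\le3$. The cost per unit is therefore at least $1/4$, whereas fine weights give $1/(2q+2)$.

## 5 Discussions

### 5.1 Hessians and PAC-Bayes bounds

The matrices $F$ and $G$ of [6, Lemma 4] are linear in the residuals, so they vanish at zero error. The Hessian at $\theta_\lambda$ has rank $H_0(M+D)$ for all $k$ and $\lambda$. Nevertheless, for fixed $m$, Proposition 2 and Theorem 5 show that the coefficient of the KL term grows linearly in $k$, for every posterior supported near $\theta_\lambda$.

In comparison, consider a zero-error point at which the Jacobian of the $nM$ outputs is surjective. Its exponent and its Hessian rank both equal $nM$. Inactive propagation [6] gives such a point when the surplus features span $\mathbb R^n$. Since (A) does not involve $k$, a heavily replicated minimum with fixed $m$ has a *smaller* Hessian rank than this point, but is *sharper* in volume.

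For ReLU with $M=1$ and $u^T\tilde x_\nu\ne0$ for all $\nu$, the copies enter $L$ locally only through the submersion $\sum_{j\geq1}v_jw_j$. The exponent then depends on neither $k$ nor $\lambda$. The advantage of ReLU suggested in [6] thus holds for the KL term of replicated minima. Its size is $\sigma_D(m)/2$ per unit, which tends to zero as the minority grows.

### 5.2 Additional remarks

**Regularization.** For fixed $k$, the $\ell_2$ norm of $\theta_\lambda$ is smallest at $\lambda_j=1/k$. This point has the largest cost per unit in Theorem 5, namely $D/2$. Small norm and flatness therefore favor different parts of the set of replicated minima.

**Limitations.** Assumption (A) requires more data than the narrower network could fit with arbitrary labels, so it describes realizable problems. The constants $\delta$ are not explicit. For $D\ge2$, the additive constant remains open when $m>D+1$, and only the lower bound is proved for arbitrary weights.

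## 6 Conclusions

Minima given by unit replication are not equally flat, although neither their function nor their Hessian rank distinguishes them. For finely divided weights, the minority sign determines the cost of every surplus unit through the lattice point problem (2). Whether noisy training moves toward the flatter sign patterns is left for future work.

---

# Supplements

Throughout, $\eta=\varepsilon^{1/2}$, and $\mathcal P_m$ denotes the real polynomials of degree at most $m$. Constants $C$ may depend on the network, the data and $\lambda$, but not on $\varepsilon$.

## A Proofs of Propositions 1, 2 and 4

**Proposition 1.** It suffices to show that the functions of $x$ appearing in (A) are linearly independent. A maximal minor is then a nonzero analytic function of the inputs.

A nontrivial relation has the form $\sum_{i,r}P_{ir}(x)\tanh^{(r)}(u_i^T\tilde x)=0$, with polynomials $P_{ir}$ not all zero. Restrict it to a generic line with parameter $\tau$. The nonzero $P_{ir}$ remain nonzero, and $u_i^T\tilde x=a_i+b_i\tau$, where $b_i\ne0$ and $(a_i,b_i)\ne\pm(a_j,b_j)$ for $i\neq j$.

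Among the units that occur, choose $i$ with the largest $|b_i|$. For each odd prime $\ell$, this unit has a pole at $\tau=(-a_i+\sqrt{-1}\,\pi\ell/2)/b_i$. Another occurring unit $j$ shares the pole only if $a_jb_i=a_ib_j$ and $\ell b_j/b_i\in\mathbb Z$. In that case $0<|b_j/b_i|<1$, so $\ell$ is the denominator of $b_j/b_i$.

For large $\ell$, the pole is therefore unshared, and it is not a zero of the nonzero $P_{ir}$ with the largest $r$. The poles of $\tanh^{(r)}$ have order exactly $r+1$, so the relation is impossible. ∎

**Proposition 2.** Conditioning $P$ on $B\cap\{L\le\varepsilon^2\}$ gives the upper bound. For the lower bound, the Gibbs variational inequality gives
$$KL(Q\|P)\ge-1-\log\int_Be^{-L/\varepsilon^2}dP.$$
For every $0<\kappa'<\kappa$, the integral is at most $C\sum_{i\ge0}e^{-i^2}V((i+1)\varepsilon)=O(\varepsilon^{\kappa'})$. ∎

**Proposition 4.** Let $t$ be feasible in Eq. (2), and let $n_i$ count the nonzero points of $\Gamma_1(t)$ on the $i$-th axis. Then
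$$\sum_in_i\le m-1,\qquad t_i\ge\frac1{n_i+1}\ge1-\frac{n_i}2.\tag{3}$$
This gives the lower bounds in (a) and (b). They are attained by $t=1/m$, and by the vector with $m-1$ entries $1/2$ and all other entries $1$.

For (c), the cubes $\alpha+[0,1)^D$ with $\alpha\in\Gamma_1(t)$ cover the simplex $\{z\ge0:t\cdot z<1\}$. As in [2], this gives
$$m\ge\frac1{D!\prod_it_i}\ge\frac{(D/|t|)^D}{D!}.$$
For the asymptotic equality, take $t_i=1/r$ with the largest integer $r$ such that $\binom{D+r-1}D\le m$. ∎

## B Proof of Lemma 3

Nonnegative test polynomials are used in a similar way for mixture models; see [17].

Near $\theta_\lambda$, the numbers $\zeta^Tv_j$ for majority indices have a common sign and are bounded away from zero. Since $\Pi$ vanishes at the minority positions,
$$\sum_j\Pi(z_j)\le C\Bigl|\zeta^T\sum_jv_j\Pi(z_j)\Bigr|\le C\|\Pi\|K^{1/2}.$$
This is Eq. (1).

Let $g$ be smooth on a ball $B_r$ of radius $r\le1$ about $0$ containing all $z_j$. Apply the identity
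$$g(z)=g(c)+\sum_i(z-c)_i\int_0^1\partial_ig(c+\tau(z-c))\,d\tau$$
to $g$, then to the resulting integrals, and so on. Use $2m$ rounds, taking each minority position twice as $c$. This is an interpolation of Kergin's type [8]. It yields a polynomial $P$ of degree less than $2m$ such that
$$\|P\|\le C\|g\|_{C^{2m}(B_r)},\qquad |g(z)-P(z)|\le C\|g\|_{C^{2m}(B_r)}\prod_{l\ \mathrm{minority}}\|z-z_l\|^2 .$$
Applying Eq. (1) to the last product, we obtain
$$\Bigl\|\sum_{j=0}^kv_jg(z_j)\Bigr\|\le C\|g\|_{C^{2m}(B_r)}K^{1/2}.$$

Take $g$ to be $\varphi(x_\nu;u+z)$ minus its Taylor polynomial of degree $2m$. Its $C^{2m}(B_r)$ norm is $O(r)$. The residual at $x_\nu$ is therefore
$$\sum_{i<H_0}\bigl[\Delta\zeta_i\,\varphi(x_\nu;u_i)+\zeta_i\,\nabla\varphi(x_\nu;u_i)^T\Delta u_i\bigr]+\sum_{|\alpha|\le2m}\frac{\mu_\alpha}{\alpha!}\partial^\alpha\varphi(x_\nu;u)+O\bigl(\|\Delta\omega\|^2+rK^{1/2}\bigr),$$
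where $\Delta\omega=\omega-\omega_*=(\Delta\zeta_i,\Delta u_i)_i$. By (A), the main term is an injective linear function of $(\Delta\omega,(\mu_\alpha))$. It dominates the error term in a small neighborhood. ∎

Consequently, $V(\varepsilon)$ lies between constant multiples of $\varepsilon^dV_K(\varepsilon/C)$ and $\varepsilon^dV_K(C\varepsilon)$. Here $V_K(\varepsilon)$ denotes the volume of $\{K\le\varepsilon^2\}$ in the variables $(v_j,z_j)_{j\ge1}$, taken in suitable small neighborhoods. It remains to estimate $V_K$.

## C Proof of Theorem 5(i)

For a tuple $F$ of polynomials, let $\operatorname{lct}_zF$ be the supremum of the $c$ for which $\|F\|^{-2c}$ is integrable on a *complex* neighborhood of $z$. It depends only on the ideal generated by $F$, and is infinite if $F(z)\ne0$. We use the following standard facts.

- **(F1)** Restriction to a complex affine subspace through $z$ does not increase the threshold. For tuples in disjoint sets of variables, the threshold of their union is the sum of their thresholds [3].
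- **(F2)** For tuples of fixed length and bounded degree, the threshold at $0$ is lower semicontinuous in the coefficients [3].
- **(F3)** For a proper monomial ideal $\mathfrak a$, we have $\operatorname{lct}_0\mathfrak a=\min\{|t|:t\ge0,\ t\cdot\beta\ge1\text{ for all }z^\beta\in\mathfrak a\}$ [7].
- **(F4)** If $F$ and $z$ are real and $c<\operatorname{lct}_zF$, then $\|F\|^{-c}$ is integrable on a *real* neighborhood of $z$. Indeed, on a log resolution defined over $\mathbb R$, the real threshold is a minimum over some of the ratios that define the complex one; see [11].

The first lemma uses degeneration to a monomial ideal, following [2].

**Lemma 8.** *If $U\subset\mathcal P_m$ is a subspace of codimension at most $m$, then $\operatorname{lct}_zU\ge\sigma_D(m)$ at every real $z$. If moreover $m=D+1$ and some element of $U$ has order at most $1$ at $z$, then $\operatorname{lct}_zU\ge D/2+1/3$.*

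*Proof.* Translate $z$ to $0$. Choose positive integer weights $\gamma_i$ such that the monomials of $\mathcal P_m$ have distinct weights, and lower degree implies lower weight. Take a basis of $U$ with distinct lowest monomials, each with coefficient $1$.

If a basis element $Q$ has lowest monomial $z^\beta$, then $\tau^{-\gamma\cdot\beta}Q(\tau^{\gamma_1}z_1,\dots,\tau^{\gamma_D}z_D)\to z^\beta$ as $\tau\to0$. These rescalings preserve the threshold. By (F2), $\operatorname{lct}_0U\ge\operatorname{lct}_0\mathfrak a$, where $\mathfrak a$ is generated by the lowest monomials. We may assume that $\mathfrak a$ is proper.

At most $m$ monomials of $\mathcal P_m$ lie outside $\mathfrak a$. A monomial of degree at least $m$ outside $\mathfrak a$ would have $m+1$ such divisors. Hence at most $m$ monomials in total lie outside $\mathfrak a$. The minimizer $t$ in (F3) is thus positive and satisfies $\#\Gamma_1(t)\le m$, which proves the first claim.

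In the second case, $\mathfrak a$ contains a variable, so some $n_i=0$ in Eq. (3). If $\sum_in_i\le D-1$, then $|t|\ge D/2+1/2$. Otherwise some $n_l\ge2$, and the last inequality of Eq. (3) has slack at least $1/3$ for that index. ∎

**Lemma 9.** *Let $\mathcal K$ be a compact set of real polynomial tuples of fixed length and bounded degree, and let $Z\subset\mathbb R^D$ be compact. Suppose that $\operatorname{lct}_zF\ge c>0$ for all $F\in\mathcal K$ and $z\in Z$. Then, for each $0<c'<c$,*
$$\operatorname{vol}\{z\in Z:\|F(z)\|\le\eta\}\le C\eta^{c'}$$
*uniformly in $F\in\mathcal K$ and $\eta>0$.*

*Proof.* Let $e$ be the dimension of the space of tuples, and fix $c'<c''<c$ and an integer $r$. Consider the polynomial map
$$\Phi(F,z_1,\dots,z_r)=(F(z_1),\dots,F(z_r)).$$
By (F1), its threshold is at least $rc$ at every point of $\mathcal K\times Z^r$. By (F4) and compactness, $\|\Phi\|^{-rc''}$ is integrable on a real neighborhood of that set.

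Let $\Omega$ be the sublevel set in the statement. For small $\eta$, the product of the $\eta$-ball about $F$ with $\Omega^r$ lies in this neighborhood, and $\|\Phi\|\le C\eta$ there. Hence $\eta^e(\operatorname{vol}\Omega)^r\le C\eta^{rc''}$. Choose $r$ with $c''-e/r\ge c'$. For larger $\eta$ the claim is trivial. ∎

We now prove the theorem. Fix the $v_j$ and the minority positions. Choose a subspace $U\subset\mathcal P_m$ of codimension $m$ whose elements vanish at those positions. If $K\le\varepsilon^2$, then Eq. (1) with $\Pi=Q^2$ gives
$$|Q(z_j)|\le C\eta\|Q\|\qquad(Q\in U,\ 0\le j\le k).\tag{4}$$

The orthonormal bases of subspaces of codimension $m$ form a compact set. By Lemmas 8 and 9, each majority position is confined to a set of volume at most $C\eta^{c'}$, uniformly, for any $0<c'<\sigma_D(m)$. At least $k-m$ majority indices differ from $0$. Fubini's theorem gives $V_K(\varepsilon)\le C\eta^{c'(k-m)}$, as required. ∎

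## D Proof of Theorem 5(ii) and (iii)

Fix a minimizer $t$ of Eq. (2), and write $\Gamma_c=\Gamma_c(t)$ and $N=\#\Gamma_2$. The map $\alpha\mapsto\lfloor\alpha/2\rfloor$ sends $\Gamma_2$ into $\Gamma_1$, so $N\le2^Dm$. Put $\phi(z)=(z^\alpha)_{\alpha\in\Gamma_2}$. The span of these monomials is closed under translation and differentiation.

**Lemma 10.** *Let $P\ge0$ be a polynomial whose exponents lie in $\Gamma_{2c}$. If $P$ vanishes on the point set $\Gamma_c\subset\mathbb R^D$, then $P=0$.*

*Proof.* The claim is trivial for $c\le0$ or $D=0$. By induction on $D$, the polynomial $P$ vanishes on the hyperplane $z_1=0$. Being nonnegative, it is divisible by $z_1^2$. Then $P(z+e_1)/(z_1+1)^2$ satisfies the hypotheses with $c-t_1$ in place of $c$. Repeat until $c\le0$. ∎

The next lemma is an argument of the kind used for averaging sets [13].

**Lemma 11.** *Assign to the minority indices points $b_l\in\Gamma_1$ that cover $\Gamma_1$. For $\delta(D,m)$-fine $\lambda$, and for an open set of $\lambda$ as in (iii), there are majority positions $b_j$ such that*
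$$\sum_{j=0}^k\lambda_j\phi(b_j)=0,\qquad\operatorname{span}\{\phi(b_j):j\ge1\}=\mathbb R^N.\tag{5}$$

*Proof.* Let $\bar\phi=\frac1m\sum_l\phi(b_l)$, summed over the minority. This point is interior to the convex hull of $\phi(\mathbb R^D)$, within the hyperplane where the coordinate $\alpha=0$ equals $1$. Otherwise a supporting hyperplane would give a nonzero polynomial contradicting Lemma 10.

Choose $c_1,\dots,c_N$ such that the $\phi(c_i)$ form a basis. Give these points small positive weights, and apply Carathéodory's theorem to the remainder of $\bar\phi$. We obtain
$$\bar\phi=\sum_{i=1}^ra_i\phi(c_i),\qquad a_i>0,\quad N<r\le2N .$$

As a function of $(c_i)$, the right side is a submersion onto the coordinates $\alpha\ne0$. Indeed, suppose that a polynomial with exponents in $\Gamma_2$ has zero gradient at $c_1,\dots,c_N$. Its partial derivatives then vanish identically, so it is constant. By the implicit function theorem, the equation
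$$\sum_ia_i'\phi(c_i')=\sum_l\beta_l\phi(b_l)\tag{6}$$
has a solution $c'$ near $c$ whenever $a'$ is near $a$, each $\beta_l$ is near $1/m$, and $\sum_ia_i'=\sum_l\beta_l$. The vectors $\phi(c_1'),\dots,\phi(c_N')$ remain a basis.

For (ii), rescale the $|\lambda_j|$ so that the smallest minority weight is $1/m$. The majority weights are then at most $\delta/m$. For each minority index $l$, place majority indices at $b_l$ until the uncancelled weight $\beta_l$ lies in $((1-\delta)/m,1/m]$. Divide the remaining majority greedily into $r$ groups, with total weights $a_i'=a_i+O(r\delta)$.

For $\delta$ small in terms of $D$ and $m$, Eq. (6) is solvable and every group has at least two members. In particular, each group contains an index $j\ge1$. Placing the $i$-th group at $c_i'$ gives Eq. (5).

For (iii), divide the majority into $r$ nonempty groups, putting the index $0$ in the last group if it belongs to the majority. Share $a_i$ equally within group $i$, and give each minority index the weight $1/m$. Attach the prescribed signs and rescale so that $\lambda_0=-1$. Then Eq. (5) holds, and Eq. (6) extends it to all nearby $\lambda$. ∎

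Translate the $b_j$ so that $b_0=0$, which preserves Eq. (5). For $b'$ in a small fixed neighborhood of $b$ with $b_0'=0$, set
$$z_j=\operatorname{diag}(\eta^{t_1},\dots,\eta^{t_D})\,b_j' .$$
Then $\mu_\alpha=\eta^{t\cdot\alpha}\sum_jv_jb_j'^{\,\alpha}$, which is $O(\varepsilon)$ automatically for $\alpha\notin\Gamma_2$.

By Eq. (5), the affine map $(v_j)_{j\ge1}\mapsto(\sum_{j\ge0}v_jb_j'^{\,\alpha})_{\alpha\in\Gamma_2}$ is surjective, uniformly in $b'$, and has a zero near $(\lambda_j\zeta)_j$. Requiring its $\alpha$-component to have norm at most $\eta^{2-t\cdot\alpha}$, we find
$$\operatorname{vol}\{v:K\le C\varepsilon^2\}\ge C^{-1}\varepsilon^{MA(t)},\qquad A(t)=\sum_{\alpha\in\Gamma_2}\Bigl(1-\frac{t\cdot\alpha}2\Bigr).\tag{7}$$
The positions $z_1,\dots,z_k$ range over a set of volume $\asymp\eta^{k|t|}$. Hence $\kappa-d\le k|t|/2+MA(t)$, and $A(t)\le N\le2^Dm$. ∎

## E Proof of Theorem 6

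For small $\delta$, the minority consists of the index $0$ and the negative copies, which we label $1,\dots,q$. Thus $m=q+1$, and the number $p=k-q$ of positive copies is at least $1/\delta$. Take $t_i=1/2$ for $i\le q$ and $t_i=1$ otherwise. Then $\Gamma_1=\{0,e_1,\dots,e_q\}$. Counting the exponents with $t\cdot\alpha=0,\frac12,1,\frac32$ gives $A(t)=A_q$. We show that
$$V_K(\varepsilon)\asymp\eta^{qD/2+p|t|}\,\varepsilon^{MA_q}.\tag{8}$$
Applying one linear map to all the $z_j$ changes $K$ by a bounded factor, provided that the map and its inverse are bounded.

### E.1 Lower bound on the volume

Use Lemma 11 with $b_0=0$ and $b_l=e_l$. Let $z_l=\eta^{1/2}g_l$ for $1\le l\le q$, with $g_l$ in a small fixed neighborhood of $e_l$ in $\mathbb R^D$. These choices have volume $\asymp\eta^{qD/2}$.

For each choice, let $T$ send $e_l$ to $g_l$ for $l\le q$ and fix the other basis vectors. For majority indices, put $z_j=T\operatorname{diag}(\eta^{t_i})b_j'$ with $b_j'$ near $b_j$. These positions have volume $\asymp\eta^{p|t|}$, and Eq. (7) applies to them. This gives the lower bound in Eq. (8).

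### E.2 The region available to one copy

We may assume that all positions lie in the unit ball. Outside a null set, $z_1,\dots,z_q$ are linearly independent. Fix them, and rotate so that they span $\mathbb R^q\times\{0\}$. Write $z=(\xi,\xi')$ accordingly.

By Eq. (4), every position satisfies $\|\xi'\|\le C\eta$ and $\xi\in\Omega$. Here $\Omega$ consists of the points in the unit ball of $\mathbb R^q$ at which $|Q(\xi)|\le C\eta\|Q\|$ for every $Q\in\mathcal P_m$ in the variables $\xi$ that vanishes at $0,z_1,\dots,z_q$.

For $a\le b\le q$, let $\ell_{ab}$ be the linear form such that $Q_{ab}=\xi_a\xi_b-\ell_{ab}(\xi)$ vanishes at these points. Define
$$\rho=\max_{a,b}\|\ell_{ab}\|,\qquad\Lambda=\eta^{-1/2}\min\{1,\max\{\rho,\eta^{1/2}\}\}\ge1 .$$
We claim that
$$\Omega\subset\{\|\xi\|\le C\Lambda\eta^{1/2}\},\qquad\operatorname{vol}\Omega\le C\eta^{q/2}\Lambda^{-1/2}.\tag{9}$$
For $q=0$, we set $\Lambda=1$ and there is nothing to prove.

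The inclusion is trivial if $\rho>1$. Otherwise it follows from $\xi_a^2\le\rho\|\xi\|+C\eta$. When $\rho\le\eta^{1/2}$, the inclusion also gives the volume bound.

For the other cases, consider tuples $(\tau\xi_a\xi_b-\ell'_{ab})_{a\le b}$ with $0\le\tau\le1$ and $\max\|\ell'_{ab}\|=1$. The members of such a tuple cannot all vanish to second order at a point $c$. If they did, they would equal $\tau(\xi_a-c_a)(\xi_b-c_b)$. Their constant terms would force $\tau=0$ or $c=0$, and hence all $\ell'_{ab}=0$.

*Case $\eta^{1/2}<\rho\le1$.* Substitute $\xi=\rho\tilde\xi$ and divide the $Q_{ab}$ by $\rho^2$. This gives a tuple as above with $\tau=1$, and $\tilde\xi$ stays bounded. The multiples of such a tuple reduce every element of $\mathcal P_m$ to an affine function, so they span a subspace of codimension at most $q+1$. Lemma 8 in dimension $q$ gives a threshold of at least $q/2+1/3$. By Lemma 9,
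$$\operatorname{vol}\Omega\le C\rho^q(\eta/\rho^2)^{q/2+1/4}=C\eta^{q/2}\Lambda^{-1/2}.$$

*Case $\rho>1$.* Combine the $Q_{ab}/\rho$ with an orthonormal basis of the polynomials in $\mathcal P_m$ that vanish at the minority. All unions of a tuple as above with an orthonormal basis of a subspace of codimension $m$ form a compact family. Lemma 8 again gives a threshold of at least $q/2+1/3$. Hence $\operatorname{vol}\Omega\le C\eta^{q/2+1/4}$, which completes the proof of Eq. (9).

### E.3 Upper bound on the volume

Reserve $p_0=rN$ majority copies, with $r$ chosen below. By Eq. (9), their positions can be written as $z_j=C\Lambda\operatorname{diag}(\eta^{t_i})b_j$ with $b_j\in[-1,1]^D$. Let $Y$ be the $N\times p_0$ matrix with columns $\phi(b_j)$.

Fix all the positions and the unreserved outgoing weights. For each $\alpha\in\Gamma_2$, the condition $K\le\varepsilon^2$ confines $\sum_{\mathrm{reserved}}v_jb_j^\alpha$ to a ball of radius $C\eta^{2-t\cdot\alpha}$. The reserved outgoing weights lie in a bounded set, so their admissible volume is at most
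$$C\det(YY^T)^{-M/2}\varepsilon^{MA_q}.$$

Split $Y$ into $r$ square blocks $Y_i$. By the Cauchy–Binet formula,
$$\det(YY^T)^{-M/2}\le\prod_{i=1}^r|\det Y_i|^{-M/r}.$$
The $\det Y_i$ are copies of one nonzero polynomial in disjoint variables. A sufficiently small negative power of a nonzero polynomial is locally integrable. We can therefore fix $r=r(D,M)$ so that the right side is integrable over the $b_j$.

The reserved copies thus contribute at most $C(\Lambda^D\eta^{|t|})^{p_0}\varepsilon^{MA_q}$. By Eq. (9), each other majority copy contributes at most $C\eta^{|t|}\Lambda^{-1/2}$. Since the minority positions belong to $\Omega$, those with $2^i\le\Lambda<2^{i+1}$ have volume at most $C(2^i\eta^{1/2})^{qD}$. Altogether,
$$V_K(\varepsilon)\le C\eta^{qD/2+p|t|}\varepsilon^{MA_q}\sum_{i\ge0}2^{\,i\,(qD+Dp_0-(p-p_0)/2)} .$$
Since $p\ge1/\delta$, the series converges for small $\delta(D,M)$. This proves Eq. (8). ∎

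## F Proof of Theorem 7

For $b\in\mathbb R^k\setminus\{0\}$ and $b_0=0$, the measure $\sum_{j\ge0}\lambda_j\delta_{b_j}$ is nonzero by genericity. Let $h(b)\ge1$ be the order of its first nonzero moment, and write $s=s(\lambda)$.

**Step 1: $\max_bh(b)=s+1\le2m$.** By integration by parts, the distribution function of the measure is orthogonal to all polynomials of degree less than $h(b)-1$. It therefore has at least $h(b)-1$ sign changes. Its values are partial sums of the weights, so $h(b)\le s+1$.

Now take an ordering with $s$ sign changes. The first weight, the $s$ weights that change the sign, and the last weight alternate in sign. Hence $m\ge\lfloor(s+2)/2\rfloor$, so $s+1\le2m$.

Choose alternating partial sums $S_0,\dots,S_s$. They cut the ordered list into $s+2$ groups. Place the groups at points $0=\xi_0<\xi_1<\dots<\xi_{s+1}=1$. The moments of order at most $s$ vanish exactly when
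$$\sum_{i=0}^sS_i\int_{\xi_i}^{\xi_{i+1}}\xi^l\,d\xi=0\qquad(0\le l<s).\tag{10}$$
Within the open orthant containing $S$, consider the set of vectors for which Eq. (10) is solvable.

- It is nonempty. The finite difference of order $s+1$ on equally spaced points gives a solution with $S_i=\pm(-1)^i\binom si$.
- It is open. The Jacobian in $\xi_1,\dots,\xi_s$ has entries $(S_{i-1}-S_i)\xi_i^l$, and is invertible.
- It is closed. A limit of solutions gives a nonzero step function with at least $s$ sign changes, so no interval collapses.

The set is therefore the whole orthant. Translating a solution so that $b_0=0$ gives $h(b)=s+1$.

**Step 2: the volume.** Write $(z_1,\dots,z_k)=rb$ with $b$ on the unit sphere. Then $\mu_i=r^ia_i$, where $a_i=\sum_{j\ge0}v_jb_j^i\in\mathbb R^M$.

Fix a point of the sphere, and put $h=h(b)$. At $v_j=\lambda_j\zeta$, we have $a_0=\dots=a_{h-1}=0$ and $a_h\ne0$. The measure has at least $h+1$ atoms, so $b_1,\dots,b_k$ take at least $h$ distinct values. By the Vandermonde determinant, $a_0,\dots,a_{h-1}$ are part of a local coordinate system in $(v,b)$. Since $h\le2m$, we have locally
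$$K\asymp r^{2h}+\sum_{i<h}r^{2i}\|a_i\|^2 .$$
Up to constant factors in the volume and in $\varepsilon$, this chart contributes
$$\int_0^{\varepsilon^{1/h}}r^{k-1}\prod_{i=0}^{h-1}\min\{1,\varepsilon r^{-i}\}^M\,dr .$$

Substituting $r=\varepsilon^\tau$ shows that its exponent is
$$\min_{\tau\ge1/h}\Bigl\{k\tau+M\sum_{i=0}^{h-1}\max\{1-i\tau,0\}\Bigr\}.$$
The function in braces is piecewise linear and increases for $\tau\ge1$. Its minimum is attained at $\tau=1/j$ for some $j\in\{1,\dots,h\}$, where its value is $k/j+M(j+1)/2$. Finitely many charts cover the sphere, and Step 1 completes the proof. ∎
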